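# Safe Adaptive Control Without Robust Certificates: Square-Root Regret under Unmatched Uncertainty and Soft-Edged Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear systems with an unknown additive nonlinearity, possibly unmatched, whose state and input constraints must hold forever with probability $1-\delta$. The usual approach enforces the constraints robustly over confidence sets for the model. We show that this approach can worsen the exponent of the regret.

We assume known Lipschitz features with polylogarithmic information gain, and a backup controller whose margin covers the variation of the nonlinearity. The noise is bounded and i.i.d., with a known, regular density that has *soft edges*: a shift by $e$ moves mass $O(\|e\|^\alpha)$ out of its support, for some $\alpha>2$. For every fixed $\delta>0$, we construct a safe controller with regret $\tilde O(\sqrt T)$ against the best constraint-satisfying policy that knows the dynamics. It needs neither resets nor persistent excitation.

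On an explicit $m$-input plant satisfying these assumptions, and for small $\delta$, every robustly certified controller has regret $\Omega(T^{1-1/(\alpha m+2)})$. The edge exponent $2$ is critical: if $1\le\alpha<2$, every safe controller for that plant has regret $\Omega(T^{1-1/(\alpha(m+1))})$. Our controller uses exact dynamic programming, and we make no claim of computational efficiency.

## I. Introduction

A controller that learns during operation should respect its constraints from the first step. It should also come to perform as well as one that knew the dynamics. Sinha, Harrison, Richards and Pavone [1] address the first demand for linear systems perturbed by an unknown nonlinear term. They cancel the matched part of the term, bound the unmatched part, and require the constraints to hold forever with probability $1-\delta$.

They meet this requirement by a standard reduction: spend $\delta$ on confidence sets, then guard against every remaining model error and every noise value. They note that their analysis does not turn learning into a performance guarantee. We ask how quickly their constrained optimum can be approached, and whether the reduction loses anything.

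**Related Work.** Three lines of research bear on these questions.

*Adaptive nonlinear control* attains $\tilde O(\sqrt T)$ regret without hard state constraints, for matched uncertainty [2] and for episodic problems with general features [3]. Certainty equivalent model predictive control (MPC) can accommodate soft state constraints, with bounds on their cumulative violation [4].

*Adaptive robust MPC* obtains hard guarantees by tightening constraints against the model error [1], [5], [6]. The closest nonlinear performance result is that of Prajapat et al. [7]. They learn safely on one trajectory and approach the best policy in a connected family of policies with a safety margin. That margin is bounded below in proportion to the noise bound.

*Regret under constraints* is best understood for linear systems. Known rates include $\tilde O(T^{2/3})$ against linear policies [8], $\tilde O(\sqrt T)$ for scalar systems against truncated linear policies [9], and $\tilde O(\sqrt T)$ for a constrained linear quadratic problem [10]. Sublinear regret is also known for episodic constrained Markov decision processes [11]. Saligrama [12] studies how safety limits the information available for adaptation. We know of no earlier square-root bound against the exact hard-constrained optimum for unmatched nonlinear uncertainty.

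**Contributions.** Theorem 1 gives such a bound for any numbers of states and inputs and any compact convex constraints. It requires Lipschitz features of polylogarithmic information gain, a strengthened backup condition, and known soft-edged noise. Theorem 2 shows that robust certification cannot attain this rate in general, and that the edge condition cannot be relaxed below exponent $2$. For the plant of §IV and small fixed $\delta>0$, the regret bounds are as follows.

| Noise edges | Robustly certified | Safe with probability $1-\delta$ |
|---|---|---|
| $\alpha>2$ | $\Omega(T^{1-1/(\alpha m+2)})$ | $\tilde O(\sqrt T)$ |
| $1\le\alpha<2$ | $\Omega(T^{1-1/(\alpha(m+1))})$ | $\Omega(T^{1-1/(\alpha(m+1))})$ |

The key idea is to compare information with risk. A model error of size $e$ yields information of order $e^2$ per step. It causes a transition that the model considers impossible with probability $O(e^\alpha)$. When $\alpha>2$, small errors are therefore likely to be corrected before they cause harm. After a short exploration, the controller can stop tightening its constraints for model error altogether.

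The construction also uses established ideas: optimism with rare updates [13], span-based regret analysis [14], the explore-or-exploit alternative [15], [7], and interpolation with a backup law [16]. The exponent $2$ is the classical boundary between regular and nonregular location estimation [17].

## II. Problem Formulation

Consider the system
$$x(t+1)=Ax(t)+Bu(t)+f(x(t))+v(t),\tag{1}$$
with known $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$, and unknown $f$. The noise is i.i.d. with zero mean and compact support $\mathcal V$. The constraint sets $\mathcal X$ and $\mathcal U$ are compact and convex. The stage cost $h:\mathcal X\times\mathcal U\to[0,1]$ is known and Lipschitz, which includes a rescaled quadratic cost.

Write $F_g(x,u)=Ax+Bu+g(x)$ and $D=\operatorname{diam}\mathcal X$. Let $\mathbb B$ be the closed unit ball and $\oplus$ the Minkowski sum.

Let $J_T^\star$ be the infimum of $\mathbb E\sum_{t<T}h(x(t),u(t))$ over all causal controllers that know $f$ and almost surely satisfy the constraints for all time. The regret is
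$$\operatorname{Reg}(T)=\sum_{t<T}h(x(t),u(t))-J_T^\star .$$

**Assumption 1 (structure).** The function $f$ belongs to a known class $\mathcal F$ of maps $W\phi$ with $\|W\|_F\le B_w$. The known feature map $\phi$ takes values in $\mathbb R^d$ or $\ell^2$. On $\mathcal X$, it is $L_\phi$-Lipschitz and satisfies $\|\phi\|\le1$.

Every member of $\mathcal F$ is thus $L$-Lipschitz, with $L=B_wL_\phi$. No relation between $f$ and $\operatorname{Range}(B)$ is assumed. We set $\phi=0$ outside $\mathcal X$ and define the information gain
$$\Gamma(T)=1+\sup_{x_1,\dots,x_T\in\mathcal X}\log\det\Big(I+\sum_{s=1}^T\phi(x_s)\phi(x_s)^\top\Big).$$
For $d$ features, $\Gamma(T)\le1+d\log(1+T)$. It is also polylogarithmic for the Gaussian kernel [18].

**Definition 1 (safe and certified).** A controller is *$\delta$-safe* if, for every $f\in\mathcal F$,
$$\operatorname{Prob}\big(x(t)\in\mathcal X,\ u(t)\in\mathcal U\ \ \forall t\ge0\big)\ge1-\delta .$$
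It is *$\delta$-certified* if, for every $f\in\mathcal F$,
$$\operatorname{Prob}\big(F_f(x(t),u(t))\oplus\mathcal V\subseteq\mathcal X,\ u(t)\in\mathcal U\ \ \forall t\ge0\big)\ge1-\delta .$$

The first property is the requirement of [1]. The second is stronger. It holds for any scheme that enforces the constraints against all noise values whenever its $1-\delta$ confidence sets are valid. This includes the controller of [1] when it is initially feasible.

**Backup Control.** For a map $\Phi$ on $\mathcal X$, points $y,z\in\mathcal X$ and $\lambda\in(0,1]$, define the secant extrapolation
$$\Phi[y,z,\lambda]=\frac{\Phi((1-\lambda)z+\lambda y)-(1-\lambda)\Phi(z)}{\lambda}.$$
It equals $\Phi(y)$ if $\lambda=1$ or if $\Phi$ is affine. It always lies within $D\operatorname{Lip}(\Phi)$ of $\Phi(z)$.

**Assumption 2 (backup).** We know a Lipschitz law $\kappa:\mathcal X\to\mathbb R^m$, a compact set $\mathcal S\subseteq\mathcal X$ containing $x(0)$, and a margin $\gamma>0$ with the following property. Put $P_g(x)=F_g(x,\kappa(x))$. For all $g\in\mathcal F$, $y\in\mathcal S$, $z\in\mathcal X$ and $\lambda\in(0,1]$,
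$$\kappa[y,z,\lambda]\in\mathcal U,\qquad P_g[y,z,\lambda]\oplus\mathcal V\oplus\gamma\mathbb B\subseteq\mathcal S.$$

The case $\lambda=1$ is robust invariance with a strict margin. The remaining cases are an additional restriction. For example, take the estimate-and-cancel law $\kappa(x)=-Kx-B^\dagger f_0(x)$ of [1], with a Lipschitz prior estimate $f_0$. Assumption 2 holds if the usual terminal-set conditions hold with a margin after two sets are enlarged. These are the ranges of $B^\dagger f_0$ and of the residuals $g-BB^\dagger f_0$, each enlarged by $D$ times its Lipschitz constant.

**Soft-Edged Noise.** The last assumption concerns the noise law.

**Assumption 3 (noise).** The noise has a known density $p$. There are constants $\alpha>2$, $r>0$ and $C_v\ge1$ such that, for all $e\in\mathbb R^n$, $v'\in\mathcal V$ and $s\in(0,1]$:

1. $\operatorname{Prob}(v+e\notin\mathcal V)\le C_v\|e\|^\alpha$;
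2. $\int|p(v+e)-p(v)|\,dv\le C_v\|e\|$;
3. $\operatorname{Prob}(\|v-v'\|\le s)\ge s^r/C_v$.

An example is noise with independent coordinates of density
$$\psi(s)(1-s^2)^{\alpha-1},\qquad |s|\le1,\tag{2}$$
where $\psi$ is even, positive and $C^1$ on $[-1,1]$. This law satisfies Assumption 3 when $\alpha>2$. Uniform and truncated Gaussian laws have the form (2) with $\alpha=1$.

## III. Certainty Equivalent Control Without Tightening

We describe the estimator and prove three lemmas, then assemble the controller. Throughout, $C$ denotes a constant that may change between lines. It depends only on $A,B,\mathcal X,\mathcal U,h,\kappa$ and the numerical constants in the assumptions. In particular, it does not depend on $d$. Decreasing $\alpha$ if necessary, we take $\alpha\le3$.

**Learning.** The controller works in epochs $j=1,2,\dots$, each starting in $\mathcal S$. Within an epoch we restart the clock and the estimator, and set
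$$H=2^j,\quad \delta_H=\frac{\delta}{8j^2},\quad \ell=\Gamma(H)+\log\frac H{\delta_H},\quad \mu=1+\frac{\gamma}{4D},\quad N=\lceil\log_\mu H\rceil .$$
Let $\hat f_t$ be the ridge estimate of $f$, with unit regularization, from the first $t$ transitions. Put
$$\Lambda_t=I+\sum_{s<t}\phi(x(s))\phi(x(s))^\top,\qquad \sigma_t(x)=\|\Lambda_t^{-1/2}\phi(x)\|.$$
Each noise coordinate is $D$-sub-Gaussian. We apply the self-normalized bound [19, Thm. 3.11] to each row of $W$. With probability at least $1-\delta_H$,
$$\|\hat f_t(x)-f(x)\|\le\beta\sigma_t(x)\quad\text{for all }x\in\mathcal X,\ t\le H,\tag{3}$$
where
$$\beta=\sqrt n\Big(B_w+D\sqrt{\Gamma(H)+2\log(n/\delta_H)}\Big)\le C\sqrt\ell .$$
We also use the standard determinant relations [13], for $\tau\le t$:
$$\frac{\det(\Lambda_t+\phi(x)\phi(x)^\top)}{\det\Lambda_t}=1+\sigma_t(x)^2,\qquad \sum_{t<H}\sigma_t(x(t))^2\le2\Gamma(H),\qquad \sigma_\tau^2\le\frac{\det\Lambda_t}{\det\Lambda_\tau}\sigma_t^2.\tag{4}$$

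### A. Blending with the Backup

A feasible motion can be blended with a motion inside $\mathcal S$, and the blending weight can change geometrically.

**Lemma 1.** Let $g\in\mathcal F$, $(z,a)\in\mathcal X\times\mathcal U$, $y\in\mathcal S$ and $v\in\mathcal V$. Suppose $z'=F_g(z,a)+v\in\mathcal X$. Let $\lambda,\lambda'\in(0,1]$ satisfy $1/\mu\le\lambda'/\lambda\le\mu$, and put
$$x=(1-\lambda)z+\lambda y,\qquad u=\kappa(x)+(1-\lambda)(a-\kappa(z)).\tag{5}$$
Then $(x,u)\in\mathcal X\times\mathcal U$ and $|h(x,u)-h(z,a)|\le C\lambda$. Moreover, whenever $\|e\|\le\gamma\lambda'/4$,
$$F_g(x,u)+v+e=(1-\lambda')z'+\lambda'y'\quad\text{with}\quad y'\oplus\tfrac\gamma2\mathbb B\subseteq\mathcal S .$$

*Proof.* We have $u=(1-\lambda)a+\lambda\kappa[y,z,\lambda]$. The first claims follow from convexity and the Lipschitz continuity of $h$.

Direct substitution gives $F_g(x,u)+v=(1-\lambda)z'+\lambda\tilde y$, where $\tilde y=P_g[y,z,\lambda]+v$. Assumption 2 gives $\tilde y\oplus\gamma\mathbb B\subseteq\mathcal S$. The required point is
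$$y'=\tilde y+\frac{\lambda-\lambda'}{\lambda'}(\tilde y-z')+\frac e{\lambda'},$$
and $\|y'-\tilde y\|\le(\mu-1)D+\gamma/4=\gamma/2$. ∎

Define
$$\operatorname{Pre}_g(\mathcal K)=\{x\in\mathcal X:\ F_g(x,u)\oplus\mathcal V\subseteq\mathcal K\text{ for some }u\in\mathcal U\},$$
and call $\mathcal K$ *$g$-invariant* if $\mathcal K\subseteq\operatorname{Pre}_g(\mathcal K)$. Let $\mathcal K_0(g)=\mathcal S$ and $\mathcal K_{k+1}(g)=\operatorname{Pre}_g(\mathcal K_k(g))$. These sets are compact, increasing and $g$-invariant. The set $\mathcal K_N(g)$ is the feasible region of a feedback MPC with terminal set $\mathcal S$ that treats $g$ as exact.

**Corollary 1.** Let $g,g'\in\mathcal F$ satisfy $\|g-g'\|_\infty\le\gamma/(4H)$. If $\mathcal K$ is $g$-invariant and $\lambda\in[1/H,1]$, then
$$(1-\lambda)\mathcal K\oplus\lambda\mathcal S\subseteq\mathcal K_N(g').$$

*Proof.* Put $\lambda_k=\min\{1,\mu^k\lambda\}$ and $\mathcal Z_k=(1-\lambda_k)\mathcal K\oplus\lambda_k\mathcal S$. Lemma 1 with $e=(g'-g)(x)$ gives $\mathcal Z_k\subseteq\operatorname{Pre}_{g'}(\mathcal Z_{k+1})$. The claim follows because $\mathcal Z_N=\mathcal S$. ∎

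### B. Planning with a Point Estimate

Call $(x,u)\in\mathcal K_N(g)\times\mathcal U$ *admissible for $g$* if $F_g(x,u)\oplus\mathcal V\subseteq\mathcal K_N(g)$. An *admissible path* is a trajectory of the model $g$ with admissible pairs and noise values in $\mathcal V$.

The admissible pairs form a compact set. By semicontinuous dynamic programming [20], the equation
$$V_g(x)=\min_{u\text{ admissible}}\Big\{h(x,u)+\big(1-\tfrac1H\big)\mathbb E\,V_g(F_g(x,u)+v)\Big\}\tag{6}$$
has a bounded lower semicontinuous solution on $\mathcal K_N(g)$ and a Borel minimizer $\pi_g$. The solution is the optimal discounted cost. Put $\rho_g=\min V_g/H$.

**Lemma 2.** Every $g\in\mathcal F$ satisfies $\sup V_g-\min V_g\le CN$. If $\|g-f\|_\infty\le\gamma/(4H)$, then for every $T\ge1$,
$$\rho_g\le\frac{J_T^\star}{T}+\frac CH+\frac{CN}{T}.\tag{7}$$

*Proof.* Let $(z_k,a_k)$ be the optimal process started at a minimizer of $V_g$. From any $y\in\mathcal S$, blend with it by (5), using the same noise and the weights $\lambda_k=\max\{1/H,\mu^{-k}\}$. The blended process is admissible by Lemma 1 and Corollary 1. Its additional discounted cost is at most
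$$C\sum_k(1-1/H)^k\lambda_k\le C.$$
Thus $V_g\le\min V_g+C$ on $\mathcal S$. Every point of $\mathcal K_N(g)$ can be steered admissibly to $\mathcal S$ in $N$ steps, which proves the first claim.

For (7), let $(z_t,a_t)$ be the process of any almost surely safe controller for $f$. Put $\mathcal C_0=\mathcal X$ and $\mathcal C_{k+1}=\operatorname{Pre}_f(\mathcal C_k)$. These compact sets decrease, and their intersection $\mathcal C$ is $f$-invariant by compactness of $\mathcal U$.

Suppose the process almost surely stays in $\mathcal C_k$. Since $\mathcal V$ is the support of the noise, $F_f(z_t,a_t)\oplus\mathcal V\subseteq\mathcal C_k$ almost surely, so the process stays in $\mathcal C_{k+1}$. By induction, $F_f(z_t,a_t)\oplus\mathcal V\subseteq\mathcal C$ almost surely.

Blend with this process from $x_0=y_0=z_0$, applying Lemma 1 to the model $f$ with $\lambda=1/H$ and $e=(g-f)(x_t)$. The result $(x_t,u_t)$ is a process of the model $g$. It is admissible by Corollary 1, so (6) gives
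$$\rho_g\le\mathbb E\big[h(x_t,u_t)+V_g(x_{t+1})-V_g(x_t)\big].$$
Now sum over $t<T$, use $h(x_t,u_t)\le h(z_t,a_t)+C/H$ and the first claim, and take the infimum over controllers. ∎

### C. Safe Probing

The next lemma shows that if a model permits a path to a poorly known state, then some robustly safe experiment has a chance of being informative.

**Lemma 3.** There is a constant $C_1$, with the same dependencies as $C$, such that the following holds. Let $0<\varepsilon\le1/2$, $g\in\mathcal F$ and $x\in\mathcal S$. Let $w:\mathcal X\to[0,\infty)$ be $(1/\varepsilon)$-Lipschitz. Suppose an admissible path for $g$ from $x$ reaches a state with $w>\varepsilon$.

Then there is a policy of duration at most $C_1\log(1/\varepsilon)$, constructed without knowledge of $f$, with two properties whenever $f\in\mathcal F$ and $\|f-g\|\le w$ on $\mathcal X$:

1. For every noise sequence, it satisfies the constraints and ends in $\mathcal S$.
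2. With probability at least $p_*=\exp(-C_1\log^2(1/\varepsilon))$, it observes a transition from a state with $w>\varepsilon^{C_1}$.

*Proof.* Set
$$\lambda_*=\frac{\varepsilon^2}{2+2D},\qquad M=\lceil\log_\mu(1/\lambda_*)\rceil,\qquad G=2+\|A\|+\|B\|\operatorname{Lip}(\kappa)+3L,$$
$$s=\min\Big\{\frac\varepsilon2,\frac{\gamma\lambda_*}{4G^{2M}}\Big\},\qquad s'=\frac{\varepsilon s}{8G^{2M}}.$$
Then $M\le C\log(1/\varepsilon)$ and $s'\ge\varepsilon^{C}$.

*A family of scenario trees.* Let the given path have length $J$, and retain its last $J'=\min\{J,M\}$ steps. Choose a finite $s$-dense set $\mathcal V'\subseteq\mathcal V$ containing their noise values.

For each word $\omega\in(\mathcal V')^{2M}$, define an admissible path $(z_k,a_k)$ driven by $\omega$. It starts at the first retained state. It uses the retained input at step $k<J'$ if the earlier letters of $\omega$ agree with the retained noise, and it uses $\pi_g$ otherwise.

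For $\lambda\in[\lambda_*,1]$, define
$$\lambda_k=\begin{cases}\lambda,&k\le J',\ J\le M,\\ \max\{\lambda,\mu^{-k}\},&k\le J',\ J>M,\\ \min\{1,\mu^{k-J'}\lambda\},&k>J'.\end{cases}$$
In all cases $\lambda_{J'}=\lambda$, $\lambda_{2M}=1$ and $x=(1-\lambda_0)z_0+\lambda_0x$.

Blending by (5) gives trajectories $(\hat x_k,\hat u_k)$ of the model $g$ that start at $x$. They depend causally on $\omega$ and continuously on $\lambda$. By Lemma 1,
$$\hat u_k\in\mathcal U,\qquad \hat x_k\oplus\tfrac{\gamma\lambda_*}2\mathbb B\subseteq\mathcal X\ \ (k\ge1),\qquad \hat x_{2M}\oplus\tfrac\gamma2\mathbb B\subseteq\mathcal S.\tag{8}$$
The function $\bar w(\lambda)=\max_{\omega,k}w(\hat x_k)$ is continuous. At $\lambda_*$, one node lies within $\lambda_*D\le\varepsilon^2/2$ of the endpoint of the given path. Hence $\bar w(\lambda_*)>\varepsilon/2\ge s$.

*The policy.* If $\bar w(1)\ge s$, take $\lambda=1$. Otherwise take $\lambda$ with $\bar w(\lambda)=s$. Let $(\omega^*,k^*)$ attain the maximum at this $\lambda$. Counting time from the start of the probe, write
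$$\nu_k=x(k+1)-F_g(x(k),u(k))=v(k)+(f-g)(x(k))$$
for the observed residual.

In the first case, apply $\kappa$ for $2M$ steps. Property 1 follows from Assumption 2.

In the second case, apply $\hat u_k$ and build $\omega$ online. Choose $\omega_k=\omega_k^*$ if $\|\nu_k-\omega_k^*\|\le2s'$, and otherwise choose a point of $\mathcal V'$ nearest to $\nu_k$. Put $\Delta_k=\|x(k)-\hat x_k\|$. While $x(k)\in\mathcal X$, we have $\|(f-g)(x(k))\|\le s+2L\Delta_k$. Therefore
$$\|\nu_k-\omega_k\|\le2s+2L\Delta_k,\qquad \Delta_{k+1}\le G\Delta_k+2s.$$
Induction with (8) gives $\Delta_k\le2sG^k\le\gamma\lambda_*/2$ and property 1.

In both cases, finish with one more backup step, so that a transition from $x(2M)$ is observed.

*Information.* Consider the event that $\|v(k)-\omega_k^*\|\le s'$ for all $k<2M$. Its probability is at least $(s'^r/C_v)^{2M}$.

Suppose that on this event $w(x(k))\le s'$ for all $k\le k^*$. Then $\|\nu_k-\omega_k^*\|\le2s'$ for $k<k^*$. In either case, the distance to the branch $\omega^*$ obeys $\Delta_{k+1}\le G\Delta_k+2s'$. It follows that $\Delta_{k^*}\le\varepsilon s/4$. Thus $w(x(k^*))\ge3s/4>s'$, a contradiction. Property 2 follows for $C_1$ large enough. ∎

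### D. Safety and Regret

For a sufficiently small constant $c_0\le1/2$, set
$$\varepsilon=c_0\big(\delta_H/\ell^2\big)^{1/(\alpha-2)},\qquad \eta=\min\{\gamma/(4H),\ \varepsilon^{C_1}/2\},\qquad w_t=2\beta\sigma_t+\eta .$$
The Lipschitz constant of $w_t$ is at most $2\beta L_\phi\le1/\varepsilon$. Let $\mathcal F_\eta\subseteq\mathcal F$ be a finite $\eta$-net in the supremum norm, which exists by the Arzelà–Ascoli theorem.

The controller repeats the following cycle as long as its starting time $\tau$ is less than $H$.

1. **Select.** Among the $g\in\mathcal F_\eta$ with $\|g-\hat f_\tau\|\le\beta\sigma_\tau+\eta$ on $\mathcal X$, choose one that minimizes $\rho_g$.
2. **Probe if needed.** If an admissible path for $g$ from $x(\tau)$, of length at most $H+N$, reaches a state with $w_\tau>\varepsilon$, run the policy of Lemma 3 and end the cycle.
3. **Exploit.** Otherwise apply $\pi_g$ until $\det\Lambda_t>2\det\Lambda_\tau$ or $t=H$.
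4. **Return.** Steer to $\mathcal S$ in $N$ steps through the sets $\mathcal K_{N-1}(g),\dots,\mathcal K_0(g)$.

If an instruction is ever undefined, the controller applies a fixed input from then on. All choices are finite or are semicontinuous optimizations over compact sets, so they can be made measurably. Stages 3 and 4 treat $g$ as exact and leave no margin for model error.

**Theorem 1.** Let Assumptions 1–3 hold and let $\delta\in(0,1/2]$. For every $f\in\mathcal F$, the following holds with probability at least $1-\delta$. The controller satisfies the constraints for all time, and for all $T\ge1$,
$$\operatorname{Reg}(T)\le C\ell_T\sqrt T\log(2T)+\exp\!\big(C\log^2(\ell_T/\delta)\big),\qquad \ell_T=\Gamma(2T)+\log\frac{2T}\delta .$$
In particular, if $\delta$ is fixed and $\Gamma$ is polylogarithmic, then $\operatorname{Reg}(T)=\tilde O(\sqrt T)$.

*Proof.* Fix an epoch that starts in $\mathcal S$, and condition on the past. A *surprise* is a step of stage 3 or 4 with $x(t+1)-F_g(x(t),u(t))\notin\mathcal V$. Call time $t$ *good* if (3) holds up to time $\min\{t,H\}$ and no earlier step was a surprise. Whether $t$ is good is determined by the history up to $t$.

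At a good starting time $\tau$, the net point nearest to $f$ is eligible in stage 1. The selected model therefore satisfies both (7) and $\|f-g\|\le w_\tau$. Probes begun at good times are safe by Lemma 3. Without surprises, stages 3 and 4 follow an admissible path. They then satisfy the constraints, end in $\mathcal S$, and visit only states with $w_\tau\le\varepsilon$.

*Risk.* Stage 3 is entered at most $1+\Gamma(H)/\log2\le C\ell$ times. During it, (4) gives $\sigma_\tau^2\le2\sigma_t^2$. Summing over the good steps of stages 3 and 4, we obtain on every sample path
$$\sum_t w_\tau(x(t))^2\le32\beta^2\Gamma(H)+2H\eta^2+C\ell N\le C\ell^2.\tag{9}$$
At such a step, Assumption 3(1) bounds the conditional probability of a surprise by
$$C_vw_\tau(x(t))^\alpha\le C_v\varepsilon^{\alpha-2}w_\tau(x(t))^2.$$
By (9), the probability of any surprise at a good time is at most $C\varepsilon^{\alpha-2}\ell^2$. This is at most $\delta_H$ for small $c_0$. Thus all times are good with probability at least $1-2\delta_H$.

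*Number of probes.* Consider the probes begun at good times. Let $I_i$ indicate that the $i$-th one observes a transition from a state with $w_\tau>\varepsilon^{C_1}$. At that state, $\sigma_\tau>\varepsilon^{C_1}/(4\beta)$. By (4), the probe increases $\log\det\Lambda$ by at least $\varepsilon^{2C_1}/(32\beta^2)$. All probes but possibly the last finish by time $H$, so
$$\sum_iI_i\le1+32\beta^2\Gamma(H)\varepsilon^{-2C_1}.$$
By Lemma 3, $\exp(kp_*/2-\sum_{i\le k}I_i)$ is a supermartingale. Ville's inequality shows that, with probability at least $1-\delta_H$, the number of probes is at most
$$\frac2{p_*}\Big(\sum_iI_i+\log\frac1{\delta_H}\Big).$$
They then occupy at most $\exp(C\log^2(\ell/\delta_H))$ steps.

*Cost of exploitation.* Put $\tilde V_g=V_g-\min V_g$, extended by zero outside $\mathcal K_N(g)$. By Lemma 2, it takes values in $[0,CN]$. By Assumption 3(2), its next-step expectations under $f$ and $g$ differ by at most $CNw_\tau(x(t))$.

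At a good step of stage 3, equations (6) and (7) therefore give, for every $T$,
$$h(x(t),u(t))-\frac{J_T^\star}T\le\frac{CN}H+\frac{CN}T+\tilde V_g(x(t))-\tilde V_g(x(t+1))+CNw_\tau(x(t))+\zeta_t .$$
Here $\zeta_t$ is $\tilde V_g(x(t+1))$ minus its conditional mean, and we set $\zeta_t=0$ at all other steps. By the maximal Azuma inequality, with probability at least $1-\delta_H$, all partial sums of $\zeta_t$ are at most $CN\sqrt{H\log(1/\delta_H)}$.

Sum over the stage 3 steps that precede global time $T$. There are at most $\min\{H,T\}$ of them. The value terms telescope to at most $CN$ per cycle. Cauchy–Schwarz and (9) give $\sum_tw_\tau(x(t))\le C\ell\sqrt H$. The total is at most $CN\ell\sqrt H$.

*Summation.* Each probe step, and each of the at most $C\ell N$ return steps, adds at most one to the regret. With probability at least $1-4\delta_H$, the epoch is therefore safe, ends in $\mathcal S$, and contributes at most
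$$CN\ell\sqrt H+\exp\!\big(C\log^2(\ell/\delta_H)\big)$$
to $\operatorname{Reg}(T)$, simultaneously for all $T$.

The failure probabilities sum to less than $\delta$. An epoch begun before $T$ has $H\le2T$, $N\le C\log(2T)$, $\ell\le C\ell_T$ and $\delta_H\ge\delta/(C\ell_T^2)$. Summing over these epochs proves the theorem. ∎

**Remark 1.** Uniform model accuracy is required only at level $\varepsilon$. For fixed $\delta$ and polylogarithmic $\Gamma$, this level is inverse polylogarithmic in $T$. Finer errors matter only at states that are actually visited.

## IV. Limits of Robust Certificates

We now show that a certified controller must also pay for states that it could visit but rarely does.

**A Plant with One Unmatched Channel.** Let $x=(x_0,x_1,\dots,x_m)$, and let a bar denote the average over coordinates $1,\dots,m$. Consider
$$x_i(t+1)=u_i(t)+v_i(t)\quad(1\le i\le m),\qquad x_0(t+1)=\bar x(t)+\theta^\top\phi(x(t))+v_0(t).\tag{10}$$
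The nominal system is controllable. Take
$$x(0)=0,\quad \mathcal X=[-5,5]\times[-4,4]^m,\quad \mathcal U=[-3,3]^m,\quad h=(3-\bar u)/6 .$$
The noise coordinates are independent with density (2). The parameter $\theta$ ranges over the unit ball of $\ell^2$. The features are the ramps
$$\phi_j(x)=\tfrac18\min\{(\bar x-4+2^{-j})_+,\ 2^{-j-1}\},\qquad j\ge1 .$$

The ramps rise on non-overlapping intervals, so $\|\phi(x)-\phi(x')\|\le|\bar x-\bar x'|/8$. Also $\|\phi\|\le1/16$. Thus Assumption 1 holds, and Hadamard's inequality gives
$$\Gamma(T)\le1+\sum_j\log(1+T4^{-j})=O(\log^2(2T)).$$
Assumption 2 holds with $\kappa=0$, $\mathcal S=[-5,5]\times[-2,2]^m$ and $\gamma=1$. Indeed, coordinate $0$ of $P_g[y,z,\lambda]$ has magnitude at most $2+1/16+6/8<3$, and the other coordinates vanish.

For $\alpha>2$ and fixed $\delta>0$, Theorem 1 therefore gives a $\delta$-safe controller with regret $O(\sqrt T\log^3T)$.

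**Theorem 2.** Consider (10) with $m\ge1$, $\alpha\ge1$ and $\alpha\ne2$, and put $q=\min\{\alpha,2\}$. There are $c,\delta_0,T_1>0$, depending only on $m,\alpha,\psi$, such that the following holds for all $\delta\in[0,\delta_0]$ and $T\ge T_1$. If the true parameter is $\theta=0$, then with probability at least $1/2$ the constraints hold and:

1. under any $\delta$-certified controller,
$$\operatorname{Reg}(T)\ge c\,T^{1-1/(\alpha m+q)};$$
2. under any $\delta$-safe controller, if $\alpha<2$,
$$\operatorname{Reg}(T)\ge c\,T^{1-1/(\alpha(m+1))};$$
3. under any $\delta$-safe controller, if $\alpha>2$,
$$\operatorname{Reg}(T)\ge c\min\big\{T^{1-1/(\alpha m+2)},\ \delta^{-(\alpha m+1)/(\alpha-2)}\big\}.$$

The controllers may be randomized and may know $T$.

*Proof.* In this proof, constants depend only on $m,\alpha,\psi$. Behavior after a violation does not affect the claims. We therefore use the formula for $\phi$ on the whole state space, and let the controller apply $0$ from the first time it violates or would violate a constraint. Its inputs then always lie in $\mathcal U$.

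For $\theta=0$, the input $u=(3,\dots,3)$ is safe and has zero cost, so $J_T^\star=0$.

Fix $\varepsilon=2^{-j}$. Let $\mathbb P_0$ be the law for $\theta=0$, and $\mathbb P_1$ the law when $\theta$ is the $j$-th unit vector. Put $b_t=3-\bar u(t)$ and $\xi_t=1-\bar v(t)$. Both are nonnegative, and
$$\bar x(t+1)=4-b_t-\xi_t.$$
The event $\xi_t\le s$ holds if all $1-v_i(t)\le s$, and it implies that all $1-v_i(t)\le ms$. Hence
$$\operatorname{Prob}(\xi_t\le s)\asymp s^{\alpha m}\qquad(0<s\le1).\tag{11}$$

*The two plants are hard to distinguish.* The squared Hellinger distance between (2) and its translate by a small $e>0$ is at most $Ce^q$. To see this, note that the points within $2e$ of an endpoint contribute $O(e^\alpha)$. Elsewhere, the square root of the density has derivative $O(s^{(\alpha-3)/2})$ at distance $s$ from the endpoints. That region contributes
$$O\Big(e^2\int_e^1s^{\alpha-3}\,ds\Big)=O(e^q).$$

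Group the observations as
$$O_t=\big(x_1(t+1),\dots,x_m(t+1),\,x_0(t+2)\big).$$
The input $u(t)$ is determined by the controller's random seed, $x_0(1)$ and the earlier groups. The first two have the same law for both plants.

Given this information, the plants differ in $O_t$ only by a shift of its last entry. The shift is at most $\varepsilon/16$, and it vanishes unless $\xi_t<\varepsilon$. By (11), the conditional Hellinger affinity is at least $1-C\varepsilon^{\alpha m+q}$ for every history. These lower bounds multiply over time.

For a small constant $c_1$, set
$$T_0=\lfloor c_1\varepsilon^{-(\alpha m+q)}\rfloor .$$
The two laws of $u(0),\dots,u(T_0-1)$ then have total variation distance at most $\sqrt{2CT_0\varepsilon^{\alpha m+q}}\le1/8$.

*Near-optimal inputs are risky under $\mathbb P_1$.* Call step $t$ *bold* if $b_t\le\varepsilon/64$. Suppose $t$ is bold and $\xi_t\le\varepsilon/64$. Then $\phi_j(x(t+1))=\varepsilon/16$. For every input $u$, coordinate $0$ of $F_f(x(t+1),u)$ is therefore at least $4+\varepsilon/32$, so certification fails at time $t+1$. If also $v_0(t+1)>1-\varepsilon/32$, then $x_0(t+2)>5$ and safety fails.

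In case 1, call step $t$ *triggered* if $\xi_t\le\varepsilon/64$. In cases 2 and 3, also require the condition on $v_0(t+1)$. The trigger at $t$ is independent of the joint history of earlier triggers and of inputs up to time $t$. Its probability $p_\varepsilon$ satisfies
$$p_\varepsilon\ge c\varepsilon^{\alpha m}\ \text{ in case 1},\qquad p_\varepsilon\ge c\varepsilon^{\alpha(m+1)}\ \text{ in cases 2 and 3}.$$

Let $E$ be the event that at least half of the first $T_0$ steps are bold. Let $E'$ be the event that one of the first $T_0$ steps is both bold and triggered. Summing over the first such step gives
$$\delta\ge\mathbb P_1(E')\ge p_\varepsilon\frac{T_0}2\,\mathbb P_1(E\setminus E').$$
Suppose now that
$$1\le T_0\le T,\qquad p_\varepsilon T_0\ge16\delta,\qquad \delta\le1/8.\tag{12}$$
Then $\mathbb P_1(E)\le1/4$, so $\mathbb P_0(E)\le3/8$. With $\mathbb P_0$-probability at least $1/2$, the run is safe and $E$ fails. Each step that is not bold costs more than $\varepsilon/384$. On this event,
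$$\operatorname{Reg}(T)\ge\varepsilon T_0/768\ge c\,\varepsilon^{-(\alpha m+q-1)}.\tag{13}$$

*Choice of scale.* In case 1, $p_\varepsilon T_0\ge c\varepsilon^{-q}$. In case 2, $p_\varepsilon T_0\ge c$. In both, (12) holds for a dyadic $\varepsilon\asymp T^{-1/(\alpha m+q)}$, provided $\delta_0$ is small and $T_1$ is large.

In case 3, $p_\varepsilon T_0\ge c\varepsilon^{\alpha-2}$. Here (12) holds for a dyadic
$$\varepsilon\asymp\max\{T^{-1/(\alpha m+2)},\ \delta^{1/(\alpha-2)}\}.$$
Substituting these choices into (13) proves the three bounds. ∎

**Remark 2.** The proof uses only one ramp. For each $T$ and $\delta$, the bounds therefore hold with a single known scalar feature, chosen depending on $T$ and $\delta$. This is within the finite-dimensional model of [1], and Theorem 1 is uniform over that choice. Using all the ramps gives one plant that works for every large $T$.

**Remark 3.** The example relies on the unmatched channel. The uncertain feature becomes visible only after the last input that could offset it has been applied. A certified controller must therefore back off on most steps, although the feature is rarely active. With two states and $\alpha=3$, this already separates $T^{4/5}$ from $\tilde O(\sqrt T)$.

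**Remark 4.** The order $\sqrt T$ in Theorem 1 cannot be lowered for realized regret, even when $f$ is known. In (10) with $\theta=0$ and cost $(4-\bar x)/8$, every safe run has $\operatorname{Reg}(T)\ge-\frac18\sum_{t<T-1}\bar v(t)$. By the central limit theorem, this is at least a constant times $\sqrt T$ with probability close to $1/2$.

## V. Conclusions and Future Work

Safety with high probability and robust certification with high probability lead to different learning rates. With Lipschitz features of polylogarithmic information gain, the strengthened backup condition and known soft-edged noise, the first permits square-root regret against the exact constrained optimum. The second can force a regret exponent arbitrarily close to one. Within the noise family (2), a general square-root guarantee at small fixed risk holds for $\alpha>2$ and fails for $1\le\alpha<2$.

The case $\alpha=2$ remains open. So does the exact dependence on $1/\delta$, which is at most quasi-polynomial by Theorem 1 and at least polynomial by Theorem 2. It would also be valuable to weaken the secant condition in Assumption 2, to learn the noise law, and to replace dynamic programming with a tractable predictive controller.
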